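\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Two-Stage Transfer Learning Bound\\ in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the general error bound of \citet{ren} for two-stage transfer learning, in which least squares on pooled data is followed by a least squares correction for one group. The proof applies a single comparison inequality to each stage. That inequality needs one symmetrization and one chaining argument, both given in full. Several hypotheses and several terms of the original bound turn out to be unnecessary. We also account for a truncation bias that the original statement omits. This bias is negligible for noise that is symmetric, sub-exponential, or of bounded conditional variance, and an example shows that it cannot be omitted in general. Rates for deep ReLU networks follow by substitution.
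\end{abstract}

\section{Introduction}

Regression data often come from several related groups. A natural way to share information is to fit one function to all of the data and then adjust it within each group. The difficulty in analyzing this procedure is that the observations of the target group are used twice, so the second fit is applied to residuals that are no longer independent.

Formally, we observe independent copies $(x_i,y_i,z_i)$, $i\le n$, of a triple $(X,Y,Z)$ with values in $[0,1]^d\times\mathbb R\times\{1,\dots,L\}$, where
\[
Y=g_{0,Z}(X)+\epsilon,\qquad g_{0,k}=f_0+f_{0,k},\qquad \E(\epsilon\mid X,Z)=0 .
\]
The target is $g_{0,\ell}$ for a given group $\ell$. The main theorem of \citet[Theorem 3.2, in detail Theorem B.2]{ren} bounds the $\mathcal L_2$ error of the two-stage estimator over general function classes. Their proof uses six auxiliary lemmas, a case distinction, and two passages between empirical and population norms. It also imports from \citet{padilla} a first-stage risk theorem, a bound on the noise process, and a localization argument.

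This paper makes two contributions.

\textbf{One Inequality for Both Stages.} We use the following fact (Lemma~\ref{lem:compare}). Simultaneously for all pairs $g,g'$ in a class, if $g$ fits the sample at least as well as $g'$, then the error of $g$ is at most twice that of $g'$, plus a small remainder. Because the fact holds for all pairs, $g'$ may depend on the data. In the second stage we take $g'$ to be the first-stage fit plus a fixed approximation of the offset. The reuse of data then needs no separate treatment, and none of the imported results is required.

\textbf{A Sharper and Corrected Statement.} Theorem~\ref{thm:main} dispenses with the entropy majorants of \citet{ren}, their summability conditions, the first-stage critical radius, and the corresponding terms of the rate. It contains one additional term, the bias caused by truncating the noise. Proposition~\ref{prop:bias} shows that this term disappears under standard noise conditions, and that without some such condition the original statement is false.

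\subsection{Related Literature}

\textbf{Transfer Learning.} Estimating a target as a source fit plus an offset was studied by \citet{wang} and \citet{du}. The pooled estimator, its assumptions, and the clipping step used below are taken from \citet{ren}. The comparator ``first-stage fit plus approximate offset'' is implicit in their basic inequality. \citet{yang} use it explicitly for diffusion scores, conditionally on a first stage trained on independent data.

\textbf{Uniform Bounds for Least Squares.} Lemma~\ref{lem:compare} is an inequality of a classical type; see \citet{lee} and \citet[Chapters 11 and 19]{gyorfi}. We prove it with the offset Rademacher process of \citet{liang}. Lemma~\ref{lem:max} is their symmetrization and chaining argument, preceded by an average over subsamples in the manner of \citet{hoeffding}. \citet{liang} treat the linear and quadratic parts of the loss separately, with a contraction argument for each. We avoid both by recentering the loss difference, which adapts the shifted symmetrization of \citet[Lemma 5]{zh}. Our contribution is the reduction of the whole two-stage analysis to this one estimate.

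\subsection{Notation}

We write $\|\cdot\|$ for the $\mathcal L_2$ norm under the law of $X$, and $\|\cdot\|_{(\ell)}$ for the one under the law of $X$ given $Z=\ell$. The function $f$ clipped to $[-A,A]$ is $f_A$. Given points $s_1,\dots,s_m$, functions are identified with their vectors of values, with $\langle v,w\rangle_m=m^{-1}\sum_i v_iw_i$ and $\|v\|_m^2=\langle v,v\rangle_m$. With $N$ denoting the external covering number, put, for $\delta\in(0,1)$,
\[
J_m(\G,\delta)=\sup_{s_1,\dots,s_m}\frac1{\sqrt m}\int_{\delta^2/48}^{\delta}\sqrt{\log N(t/4,\G,\|\cdot\|_m)}\,dt .
\]
For a sample of size $k$ from a law $P$, the empirical measure is $P_k$, and $Ph=\int h\,dP$. The distribution, the classes, $L$ and $\delta$ may depend on $n$, while constants hidden in $\lesssim$ may not. As usual, minimizers are assumed to exist, and estimators and suprema are assumed measurable.

\subsection{Outline}

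Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:statement} records the original theorem and checks that its hypotheses imply ours. Appendix~\ref{app:proofs} contains the proofs; that of the main theorem occupies \ref{app:lemmas} and \ref{app:main}.

\section{Methodology}\label{sec:method}

Let $\bar f(x)=\E(Y\mid X=x)$ be the pooled mean and $G_\ell=g_{0,\ell}-\bar f$ the offset of group $\ell$. Given classes $\F,\F_\ell$ and clipping levels $A_n,B_n>0$, the estimator of \citet{ren} is $\hat g_\ell=\hat f_{A_n}+\hat f_{\ell,B_n}$, where
\[
\hat f\in\operatorname*{arg\,min}_{f\in\F}\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2,\qquad
\hat f_\ell\in\operatorname*{arg\,min}_{G\in\F_\ell}\sum_{i:\,z_i=\ell}\bigl(y_i-\hat f_{A_n}(x_i)-G(x_i)\bigr)^2 .
\]
Complexity is measured on the normalized classes
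\[
\F_{A_n}=\{f_{A_n}/(2A_n):f\in\F\},\qquad \F_{\ell,B_n}=\{G_{B_n}/(2B_n):G\in\F_\ell\}.
\]

\section{Theory}\label{sec:theory}

We keep the overlap condition of \citet{ren}, which allows the share of the target group to vanish.

\begin{assumption}\label{as:overlap}
For all $x$, $0<\underline\pi_\ell\le\PP(Z=\ell\mid X=x)\le\overline\pi_\ell$, and $\kappa=\overline\pi_\ell/\underline\pi_\ell$ is bounded in $n$.
\end{assumption}

\subsection{General Result}

The bias from truncating the noise at a level $U_n$ is $\beta_n=\|\bar b\|^2+\|b_\ell\|^2$, where
\[
\bar b(x)=\E\bigl(\epsilon\mathbf 1\{|\epsilon|>U_n\}\mid X=x\bigr),\qquad
b_\ell(x)=\E\bigl(\epsilon\mathbf 1\{|\epsilon|>U_n\}\mid X=x,Z=\ell\bigr).
\]

\begin{theorem}\label{thm:main}
Let $m=\lceil n\underline\pi_\ell/2\rceil$ and $\delta\in(0,1)$. Suppose that Assumption~\ref{as:overlap} holds and that
\begin{enumerate}
\item[(i)] $\PP(\max_i|\epsilon_i|>U_n)\to0$, $\PP(\max_i|y_i|>A_n)\to0$, and $B_n\ge A_n+U_n+\max_k\|g_{0,k}\|_\infty$;
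\item[(ii)] some $\tilde f\in\F$ and $\widetilde G\in\F_\ell$, bounded in absolute value by $A_n$ and $B_n$ respectively, satisfy $\|\tilde f-\bar f\|^2\le\phi_n$ and $\|\widetilde G-G_\ell\|^2\le\phi_{\ell,n}$;
\item[(iii)] $J_m(\F_{A_n},\delta)+J_m(\F_{\ell,B_n},\delta)\lesssim\delta^2$ and $\delta^2n\underline\pi_\ell\to\infty$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\|g_{0,\ell}-\hat g_\ell\|^2=O_{\PP}\bigl(\phi_n+\phi_{\ell,n}+B_n^2\delta^2+\beta_n\bigr).
\end{equation}
\end{theorem}

The hypotheses of \citet{ren} imply (i)--(iii); see Appendix~\ref{app:statement}. Their stated conclusion is
\begin{equation}\label{eq:ren}
\|g_{0,\ell}-\hat g_\ell\|^2=O_{\PP}\Bigl(r_n+\phi_{\ell,n}+B_n^2\delta^2+\frac{U_n^2\eta_{\ell,n}(\delta)}{n\underline\pi_\ell}\Bigr),
\end{equation}
where $r_n\ge\phi_n$ is a first-stage rate and $\eta_{\ell,n}\ge0$ is an entropy majorant. Hence \eqref{eq:main} implies \eqref{eq:ren} whenever $\beta_n$ is at most of the order of the rate in \eqref{eq:ren}. The next result shows that this proviso is mild and that no proof can dispense with it.

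\begin{proposition}\label{prop:bias}
\textup{(a)} In the setting of Theorem~\ref{thm:main}, $\beta_n=o(B_n^2\delta^2)$ in each of the following cases:
\begin{itemize}
\item $\epsilon$ is symmetric given $(X,Z)$;
\item $\E(\epsilon^2\mid X,Z)\lesssim B_n^2$ almost surely;
\item $\E e^{|\epsilon|/s}\le2$ and $U_n\ge s\log n$, for some $s>0$.
\end{itemize}
\textup{(b)} There is a distribution of $(X,Y,Z)$, not depending on $n$, and a choice of classes and parameters for which all hypotheses of \citet[Theorem B.2]{ren} hold but \eqref{eq:ren} fails.
\end{proposition}

Part (a) covers the sub-Gaussian and sub-exponential errors that \citet{ren} discuss.

\subsection{Rates for Deep ReLU Networks}

A hierarchical composition model with finite constraint set $\mathcal P\subset[1,\infty)\times\mathbb N$ is built from the coordinates by finitely many compositions $h(f_1,\dots,f_K)$, where $h$ is H\"older smooth of order $p$ and $(p,K)\in\mathcal P$ \citep{kl}. Each $h$ is taken to be Lipschitz with bounded derivatives of all orders below $p$. The number of compositions and all constants are independent of $n$. Let $\psi(\mathcal P,k)=\max_{(p,K)\in\mathcal P}k^{-2p/(2p+K)}$. A class of fully connected ReLU networks is \emph{tuned to} $(\mathcal P,k)$ if its depth and width $(M,\nu)$ are
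\[
\bigl(\lceil c_3\log k\rceil,\ \lceil c_4\sqrt{k\psi(\mathcal P,k)}\rceil\bigr)
\quad\text{or}\quad
\bigl(\lceil c_3\sqrt{k\psi(\mathcal P,k)}\log k\rceil,\ \lceil c_4\rceil\bigr),
\]
for sufficiently large constants $c_3,c_4$.

\begin{corollary}\label{cor:nn}
Let $\bar f$ and $G_\ell$ be such models with constraint sets $\mathcal P_0$ and $\mathcal P_\ell$. Let $\F$ and $\F_\ell$ be tuned to $(\mathcal P_0,n)$ and $(\mathcal P_\ell,n\underline\pi_\ell)$, and put $\phi_n=\psi(\mathcal P_0,n)$, $\phi_{\ell,n}=\psi(\mathcal P_\ell,n\underline\pi_\ell)$. Suppose that Assumption~\ref{as:overlap} and (i) hold, $n\underline\pi_\ell\to\infty$, $A_n\ge\|\bar f\|_\infty$ and $B_n\ge\max\{1,\|G_\ell\|_\infty\}$. Then
\[
\|g_{0,\ell}-\hat g_\ell\|^2=O_{\PP}\Bigl(B_n^2\phi_{\ell,n}\log^4(n\underline\pi_\ell)+B_n^2\,\frac{\phi_n}{\underline\pi_\ell}\log^3(n)\log(n\underline\pi_\ell)+\beta_n\Bigr).
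\]
\end{corollary}

\begin{remark}
Theorem 3.4 of \citet{ren} displays the factor $\max\{A_n,U_n^2\}$ in the second term, where substitution in their general theorem, as in ours, gives $B_n^2$. The two have the same order when the clipping levels are of order $U_n\ge1$. We do not claim the smaller factor otherwise.
\end{remark}

\subsection{Independent Stages}

With sample splitting, the same proof needs no complexity condition on $\F$. This gives Theorem 3.7 of \citet{ren} without its term $A_n^2\log n/(n\underline\pi_\ell)$, subject to the same proviso on $\beta_n$.

\begin{corollary}\label{cor:split}
Let $\hat f$ be computed from independent data, with $\|\hat f_{A_n}-\bar f\|^2=O_{\PP}(r_n)$. Assume the conditions of Theorem~\ref{thm:main}, except those on $\tilde f$ and $\F_{A_n}$. Then $\|g_{0,\ell}-\hat g_\ell\|^2=O_{\PP}(r_n+\phi_{\ell,n}+B_n^2\delta^2+\beta_n)$.
\end{corollary}

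\section{Conclusion}\label{sec:conclusion}

Each stage of the estimator returns a function that fits its data at least as well as a suitable comparator, and one uniform inequality turns each of these facts into an error bound. The cost of reusing data is visible in a single place: the class in the second comparison contains all possible first-stage fits. This is the source of the factor $1/\underline\pi_\ell$ in Corollary~\ref{cor:nn}. \citet{ren} conjecture that the factor can be removed, a question we do not address.

\appendix

\section{Formal Statement of the Original Theorem}\label{app:statement}

Theorem B.2 of \citet{ren}, which incorporates the conditions of their Theorem B.1, asserts \eqref{eq:ren} with $r_n=\phi_n+U_n^2\eta_n(\delta_n)/n+A_n\delta_n^2$. It assumes overlap and the following.
\begin{enumerate}
\item[(R1)] Some $\tilde f\in\F$ and $\widetilde G\in\F_\ell$ satisfy $\|\tilde f-\bar f\|_\infty^2\le\phi_n$ and $\|\widetilde G-G_\ell\|_\infty^2\le\phi_{\ell,n}$.
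\item[(R2)] $A_n\ge8\max\{\|\bar f\|_\infty+U_n,\ 8\|\bar f\|_\infty,\ 8\sqrt{\phi_n}\}$ and\\
$B_n\ge\max\{U_n+\|\bar f\|_\infty+A_n+2\max_k\|f_{0,k}\|_\infty,\ \|G_\ell\|_\infty+\sqrt{\phi_{\ell,n}}\}$.
\item[(R3)] With probability tending to one, all errors $\epsilon_i$ and all pooled errors $\bar\epsilon_i=y_i-\bar f(x_i)$ lie in $[-U_n,U_n]$.
\item[(R4)] $J_m(\G,\delta)+\delta\sqrt{\log(48/\delta^2)/m}\lesssim\delta^2$ for $\G\in\{\F_{A_n},\F_{\ell,B_n}\}$ and all integers $m\in[n\underline\pi_\ell/2,\,2n\overline\pi_\ell]$. Also $\delta^2n\underline\pi_\ell\to\infty$ and $n\underline\pi_\ell^3/\overline\pi_\ell^2\to\infty$.
\item[(R5)] The empirical entropies of $\F_{A_n}$ and $\F_{\ell,B_n}$ have majorants $\eta_n$ and $\eta_{\ell,n}$, the first decreasing. For each majorant $\eta$ and some constants $C_1,C_2>0$,
\[
\sum_{k\ge0}\sum_{j\ge1}e^{-C_1\eta(2^{-k-j-1})}+\sum_{k\ge0}e^{-C_2\eta(2^{-k-1})}\to0,\qquad
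\sup_k\sum_{j\ge1}\frac{\eta(2^{-k-j})}{4^j\eta(2^{-k})}\le1 .
\]
Finally, $\delta_n$ is a critical radius: the functions in the star hull of $\F_{A_n}$ with $\|f\|_n\le\delta_n$ have empirical Rademacher average at most $\delta_n^2$.
\end{enumerate}

These conditions imply (i)--(iii). Since $g_{0,k}=\bar f+f_{0,k}-\sum_jf_{0,j}\PP(Z=j\mid X=\cdot)$, we have $\|g_{0,k}\|_\infty\le\|\bar f\|_\infty+2\max_j\|f_{0,j}\|_\infty$. Also $|y_i|\le\|\bar f\|_\infty+|\bar\epsilon_i|$. So (R2) and (R3) give (i). The triangle inequality, (R1) and (R2) give (ii). For large $n$ the range in (R4) contains $\lceil n\underline\pi_\ell/2\rceil$, which gives (iii). Condition (R5) is not used.

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}\label{app:lemmas}

In both lemmas the sample consists of $k\ge m$ independent draws from a law $P$, and $\delta\in(0,1)$.

\begin{lemma}\label{lem:max}
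Let $\HH$ be a uniformly bounded class with $J_m(\HH,\delta)\le C\delta^2$, and let $0<c\le1$. Then
\[
\E\sup_{h\in\HH}\bigl\{(P-P_k)h-c(P+P_k)h^2\bigr\}\le(8C^2/c+8C+4)\,\delta^2 .
\]
\end{lemma}

\begin{proof}
The supremum is convex in $P_k$, and $P_k$ is the average of the empirical measures of all subsamples of size $m$. So we may take $k=m$. By Jensen's inequality, the expectation does not decrease when $P$ is replaced by the empirical measure of an independent sample of size $m$. Swapping the $i$th points of the two samples flips the sign of the $i$th linear term and preserves the quadratic term. Hence, with independent uniform signs $\xi=(\xi_1,\dots,\xi_m)$, the expectation is at most
\begin{equation}\label{eq:sym}
2\,\E\sup_{h\in\HH}\bigl\{\langle\xi,h\rangle_m-c\|h\|_m^2\bigr\}.
\end{equation}

Now fix the sample. For $v\in\mathbb R^m$ and $\lambda>0$, the bound $\cosh x\le e^{x^2/2}$ shows that $\exp\{2\lambda m(\langle\xi,v\rangle_m-\lambda\|v\|_m^2)\}$ has mean at most one. Summing over a finite set $V$ and applying Jensen's inequality gives
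\begin{equation}\label{eq:finite}
\E\max_{v\in V}\bigl\{\langle\xi,v\rangle_m-\lambda\|v\|_m^2\bigr\}\le\frac{\log|V|}{2\lambda m}.
\end{equation}
Let $t_j=2^{-j}\delta$, and let $r\ge0$ be the largest integer with $t_{r+1}\ge\delta^2/48$. Let $V_j$ be a smallest $t_j/4$-cover of $\HH$, and put $a_j=\sqrt{\log|V_j|/m}$. Bounding the integrand of $J_m$ from below on each interval $[t_{j+1},t_j]$ gives
\[
\sum_{j=0}^r t_ja_j\le2C\delta^2,\qquad\text{and in particular}\quad a_0\le2C\delta .
\]
For $h\in\HH$ let $h_j$ be a nearest point of $V_j$. Then $\|h-h_r\|_m\le t_{r+2}\le\delta^2$ and $\|h\|_m^2\ge\frac12\|h_0\|_m^2-\delta^2$, so
\[
\langle\xi,h\rangle_m-c\|h\|_m^2\le\Bigl\{\langle\xi,h_0\rangle_m-\frac c2\|h_0\|_m^2\Bigr\}+\sum_{j=1}^r\langle\xi,h_j-h_{j-1}\rangle_m+2\delta^2 .
\]
By \eqref{eq:finite}, the term in braces has expected maximum at most $a_0^2/c$. The increment $h_j-h_{j-1}$ has norm at most $t_j$ and takes at most $|V_j|^2$ values. So \eqref{eq:finite} bounds the expected maximum of the $j$th summand by $\inf_{\lambda>0}(\lambda t_j^2+a_j^2/\lambda)=2t_ja_j$. Thus \eqref{eq:sym} is at most $2(4C^2/c+4C+2)\delta^2$.
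\end{proof}

Say that $g$ \emph{beats} $g'$ on a sample if its sum of squared residuals there is no larger than that of $g'$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $P$ be the law of a pair $(X,Y)$ with $|Y|\le R$ and regression function $g^*$. Let $\G$ be a class of functions bounded by $R$ in absolute value, with $J_m(\G/(2R),\delta)\le C\delta^2$, and let $m\delta^2\ge1$. Then there is a random variable $W\ge0$ with $\E W^2\le C'R^2\delta^2$, where $C'$ depends only on $C$, such that for all $g,g'\in\G$,
\[
g\text{ beats }g'\quad\Longrightarrow\quad\|g-g^*\|_{\mathcal L_2(P)}\le2\|g'-g^*\|_{\mathcal L_2(P)}+W .
\]
\end{lemma}

\begin{proof}
Rescale so that $R=1/2$. Then $u=g-g^*$, $v=g'-g^*$ and $e=y-g^*(x)$ take values in $[-1,1]$. Define
\[
D=(e-u)^2-(e-v)^2,\qquad q=\tfrac14(u^2+v^2),\qquad h=\tfrac1{10}(D-q).
\]
The partial derivatives of $D-q$ in $u$ and $v$ are $\frac32u-2e$ and $2e-\frac52v$. So $h$ is $\frac12$-Lipschitz in each of $u$ and $v$. It vanishes at $u=v=0$, and therefore $h^2\le\frac14(|u|+|v|)^2\le2q$.

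Let $\HH$ consist of the zero function and the functions $h$ for all pairs $g,g'\in\G$. The centers of a cover of $\G$ may be clipped to $[-\frac12,\frac12]$, so the Lipschitz property gives $N(t,\HH,\|\cdot\|_m)\le N(t,\G,\|\cdot\|_m)^2+1$. Hence $J_m(\HH,\delta)\le2J_m(\G,\delta)+\delta/\sqrt m\le(2C+1)\delta^2$. By Lemma~\ref{lem:max}, the nonnegative variable
\[
W^2=20\sup_{h\in\HH}\bigl\{(P-P_k)h-\tfrac1{20}(P+P_k)h^2\bigr\}
\]
has the required mean. If $g$ beats $g'$, then $P_kD\le0$. Also $PD=Pu^2-Pv^2$, because $e$ is centered given $X$. Thus
\[
\tfrac12Pu^2-\tfrac32Pv^2=PD-2Pq\le(P-P_k)D-2Pq=10(P-P_k)h-(P+P_k)q\le\tfrac12W^2,
\]
where the last step uses $q\ge h^2/2$. So $Pu^2\le3Pv^2+W^2$, and we take square roots.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $A,B,U$ for $A_n,B_n,U_n$, and take $n$ so large that $m\delta^2\ge1$. The response $Y'=Y-\epsilon\mathbf 1\{|\epsilon|>U\}$ satisfies $|Y'|\le B-A$ by (i). Its regression function is $\bar f-\bar b$ in the whole population and $g_{0,\ell}-b_\ell$ in group $\ell$. The group size $n_\ell$ is binomial with mean at least $n\underline\pi_\ell$, so Chebyshev's inequality gives $\PP(n_\ell<m)\le4/(n\underline\pi_\ell)\to0$. Hence the event
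\[
\Omega=\bigl\{n_\ell\ge m,\ \text{and } y_i=y_i'\in[-A,A]\text{ for all }i\bigr\}
\]
has probability tending to one.

On $\Omega$, the first-stage responses lie in $[-A,A]$ and the second-stage responses $y_i-\hat f_A(x_i)$ lie in $[-B,B]$. Clipping therefore cannot worsen either fit. By the definition of the two minimizers,
\begin{equation}\label{eq:beats}
\hat f_A\text{ beats }\tilde f\text{ on }(x_i,y_i')_{i\le n},\qquad
\hat g_\ell\text{ beats }\hat f_A+\widetilde G\text{ on }(x_i,y_i')_{i:\,z_i=\ell}.
\end{equation}
By (ii), these two pairs lie respectively in the nonrandom classes
\[
\G_1=\{f_A:f\in\F\},\qquad\G_2=\{f_A+G_B:f\in\F,\ G\in\F_\ell\},
\]
both bounded by $R=2B$. We have $\G_1/(2R)=\frac A{2B}\F_A$ and $\G_2/(2R)=\frac A{2B}\F_A+\frac12\F_{\ell,B}$, where $\frac A{2B}+\frac12\le1$. At each radius, both covering numbers are thus at most the product of those of $\F_A$ and $\F_{\ell,B}$. By (iii), Lemma~\ref{lem:compare} applies to both classes.

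Apply it to $\G_1$ and the pooled sample. Then apply it to $\G_2$ conditionally on labels $z_1,\dots,z_n$ with $n_\ell\ge m$. Given such labels, the sample of group $\ell$ consists of independent draws from the law of $(X,Y')$ given $Z=\ell$. This yields $W_1$ and $W_2$ with $\E W_j^2\lesssim B^2\delta^2$, where we set $W_2=0$ if $n_\ell<m$. On $\Omega$, by \eqref{eq:beats} and the triangle inequality,
\begin{align}
\|\hat f_A-\bar f\|&\le2\|\tilde f-\bar f\|+3\|\bar b\|+W_1,\label{eq:one}\\
\|\hat g_\ell-g_{0,\ell}\|_{(\ell)}&\le2\|(\hat f_A-\bar f)+(\widetilde G-G_\ell)\|_{(\ell)}+3\|b_\ell\|_{(\ell)}+W_2.\label{eq:two}
\end{align}
The law of $X$ given $Z=\ell$ has density $\PP(Z=\ell\mid X=x)/\PP(Z=\ell)\in[1/\kappa,\kappa]$ with respect to the law of $X$. So the two norms agree within a factor $\sqrt\kappa$, and substituting \eqref{eq:one} in \eqref{eq:two} gives
\[
\|\hat g_\ell-g_{0,\ell}\|^2\lesssim\phi_n+\phi_{\ell,n}+\beta_n+W_1^2+W_2^2\qquad\text{on }\Omega .
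\]
Markov's inequality now gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bias}}

\begin{proof}
(a) Let $b=\E(\epsilon\mathbf 1\{|\epsilon|>U_n\}\mid X,Z)$. Jensen's inequality and overlap give $\beta_n\le2\E b^2/\underline\pi_\ell$. Since $\delta^2n\underline\pi_\ell\to\infty$, it suffices to show that $\E b^2\lesssim B_n^2/n$. In the first case $b=0$. In the second, the conditional Cauchy--Schwarz inequality gives $\E b^2\lesssim B_n^2\,\PP(|\epsilon|>U_n)$, and (i) forces $n\PP(|\epsilon|>U_n)\to0$. In the third, $t^2e^{-t/s}$ decreases for $t\ge2s$, so for $n\ge8$,
\[
\E b^2\le\E\bigl(\epsilon^2\mathbf 1\{|\epsilon|>U_n\}\bigr)\le U_n^2e^{-U_n/s}\,\E e^{|\epsilon|/s}\le2B_n^2/n .
\]

(b) Let $\tau_k=2^{5^k}$ for $k\ge1$. Let $V$ equal $\tau_k$ with probability $2^{-k}/\tau_k$, and zero with the remaining probability. Then $\epsilon=V-1$ has mean zero. Take $X,Z,\epsilon$ independent, $Z$ uniform on $\{1,2\}$, and $f_0=f_{0,1}=f_{0,2}=0$. Let $\F=\F_\ell$ be the class of all constants. For $\tau_k<n\le\tau_{k+1}$ set
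\[
U_n=\tau_k,\quad A_n=8U_n,\quad B_n=9U_n,\quad\delta=\delta_n=n^{-1/4},\quad\eta_n(t)=\eta_{\ell,n}(t)=t^{-1}\log n,
\]
with $\phi_n=\phi_{\ell,n}=0$, $\underline\pi_\ell=1/3$ and $\overline\pi_\ell=2/3$.

Conditions (R1) and (R2) are immediate, and (R3) holds because $n\PP(|\epsilon|>U_n)\le n2^{-k}/\tau_{k+1}\le2^{-k}$. The normalized classes have entropy at most $1/t$ at radius $t$, so $J_m\le4\sqrt{\delta/m}\lesssim n^{-5/8}$ and (R4) holds. In (R5), the exponential series tend to zero, the ratio series equals $\sum_{j\ge1}2^{-j}=1$, and the Rademacher average is at most $\delta_n/\sqrt n\le\delta_n^2$.

Along $n=\tau_{k+1}$ we have $U_n=n^{1/5}$, so \eqref{eq:ren} asserts a squared error of $O_{\PP}(n^{-1/10})$. With probability tending to one, however, clipping is inactive and $\hat g_\ell$ is the group average of $\epsilon_i\mathbf 1\{|\epsilon_i|\le U_n\}$. These variables have mean
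\[
-\sum_{j>k}2^{-j}(1-1/\tau_j)\le-2^{-k-1}\le-(\log_2n)^{-1/2},
\]
and their average is within $O_{\PP}(U_n/\sqrt n)=O_{\PP}(n^{-3/10})$ of that mean. Since $g_{0,\ell}=0$, the squared error exceeds $1/(4\log_2n)$ with probability tending to one along this sequence.
\end{proof}

\subsection{Proof of Corollary \ref{cor:nn}}

\begin{proof}
We use two published facts about networks. First, for large $k$, a class tuned to $(\mathcal P,k)$ approximates a hierarchical composition model with constraint set $\mathcal P$ within $O(\sqrt{\psi(\mathcal P,k)})$, uniformly on $[0,1]^d$ \citep[Theorem 3, as applied in the proof of Theorem 1]{kl}. If an approximant exceeds its clipping level, scale its output layer so that its supremum norm equals that level. This at most doubles the error, because the target is bounded by the same level. So (ii) holds with constant multiples of $\phi_n$ and $\phi_{\ell,n}$.

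Second, networks of depth $M$ and width $\nu$ have pseudodimension $O(M^2\nu^2\log(M\nu))$ \citep{bartlett}. After clipping and normalizing, their empirical entropy at radius $t<1/4$ is therefore $O(M^2\nu^2\log(M\nu)\log(1/t))$ \citep[Lemma 9.2 and Theorem 9.4]{gyorfi}. Put
\[
\delta^2=\frac{\log m}{m}\bigl\{n\phi_n\log^3n+n\underline\pi_\ell\phi_{\ell,n}\log^3(n\underline\pi_\ell)\bigr\},
\]
so that $m\delta^2\to\infty$. For those $n$ with $\delta<1$, both entropies are $O(m\delta^2)$ at all radii above $\delta^2/192$. Then (iii) holds, and Theorem~\ref{thm:main} gives the claim. For the other $n$, it follows from $\|\hat g_\ell-g_{0,\ell}\|_\infty\le2B_n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:split}}

\begin{proof}
Condition on $\hat f$. In Appendix~\ref{app:main}, replace $\G_2$ by $\{\hat f_A+G_B:G\in\F_\ell\}$. Translation preserves covering numbers, so \eqref{eq:two} follows from the condition on $\F_{\ell,B}$ alone. Substitute the assumed first-stage rate in place of \eqref{eq:one}.
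\end{proof}

\end{document}
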